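# Sharp average-case rates of a splitting method for robust principal component analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** He, Tao and Yuan proved an $O(1/t)$ rate for the squared residual of their splitting method, and tested the method on noiseless robust principal component analysis with uniformly distributed outliers. We study how far the rate can be improved on this random model, for two natural initial iterates. For every size, rank and fixed penalty $\beta$, the mean squared error of the sparse component after $t$ iterations is at least of order $\min\{1,(\beta t)^{-3}\}$, with an explicit constant. For $n\times n$ matrices with the usual weight, a fixed fraction of outliers, polynomially bounded data and the zero start, a relative squared error of order $t^{-6}$ remains with high probability when $t=o(n/\sqrt{\log n})$, even if the constant penalty is chosen with hindsight. Both exponents are sharp. We prove matching upper bounds for each fixed size, conditionally on a strict dual certificate that exists with probability above one half. We also prove them with dimension-free constants in the limit $n\to\infty$, for bounded rank and entries, under a smallness condition on the parameters.

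*Keywords:* convex programming; operator splitting methods; lower bound; average-case convergence rate; robust principal component analysis.

## 1. Introduction

We consider the robust principal component analysis (RPCA) model with missing entries,

$$\min\{\|A\|_*+\tau\|E\|_1 \mid A+E+Z=b,\ P_\Omega(Z)=0\},\tag{1.1}$$

where $A,E,Z,b\in\Re^{n\times n}$, $\tau>0$, and $P_\Omega$ keeps the entries in the observed set $\Omega$ and sets the others to zero. Write $x=(x_1,x_2,x_3)=(A,E,Z)$. Let $\theta_1=\|\cdot\|_*$ and $\theta_2=\tau\|\cdot\|_1$, and let $\theta_3$ be the indicator function of $\{Z\mid P_\Omega(Z)=0\}$. With a penalty $\beta>0$ and a constant $\mu>2$, the method of He *et al.* (2015) for (1.1) reads

$$\begin{cases}
x_1^{k+1}=\operatorname{Argmin}\{\theta_1(x_1)-\langle\lambda^k,x_1\rangle+\frac\beta2\|x_1+x_2^k+x_3^k-b\|^2\};\\
\tilde\lambda^k=\lambda^k-\beta(x_1^{k+1}+x_2^k+x_3^k-b);\\
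x_i^{k+1}=\operatorname{Argmin}\{\theta_i(x_i)-\langle\tilde\lambda^k,x_i\rangle+\frac{\mu\beta}2\|x_i-x_i^k\|^2\},\quad i=2,3;\\
\lambda^{k+1}=\lambda^k-\beta(x_1^{k+1}+x_2^{k+1}+x_3^{k+1}-b).
\end{cases}\tag{1.2}$$

Their Theorem 7.3 gives an $O(1/t)$ bound for the residual

$$\mathrm{Res}_t=\mu\|E^t-E^{t-1}\|^2+\mu\|Z^t-Z^{t-1}\|^2+\|A^t+E^t+Z^t-b\|^2,$$

which is $\beta^{-1}\|v^{t-1}-v^t\|_G^2$ in their notation.

The worst-case theory of such schemes has since been refined. The admissible range of $\mu$ was enlarged by He & Yuan (2017). For the alternating direction method of multipliers (ADMM) and its parallel variants, $O(1/t)$ was improved to $o(1/t)$ by Davis & Yin (2016) and Deng *et al.* (2017). Davis and Yin also showed that the exponent is optimal for Douglas–Rachford splitting on general problems.

At the other extreme, related methods converge linearly near a sufficiently regular solution (Boley, 2013; Liang *et al.*, 2017; Ding *et al.*, 2026). A slow phase can precede the linear one. Osher *et al.* (2010) described the stagnation of linearized Bregman iterations. Lu & Yang (2023) bounded the length of the slow phase in linear programming by a measure of near-degeneracy; see also Kang & Yang (2026). For RPCA, increasing penalties were proposed by Lin *et al.* (2010) and Aybat & Iyengar (2015).

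These results do not give the rate on the standard RPCA test problem, in which the outliers are independent and uniform on an interval (Lin *et al.*, 2010; Tao & Yuan, 2011; He *et al.*, 2015, Section 8.1.1). Average-case rates are known for quadratic problems (Pedregosa & Scieur, 2020), but we are not aware of any for (1.1). The idea that small nonzero entries slow a splitting method down belongs to the works above. Our purpose is to find the resulting rate as a function of both $t$ and $\beta$.

We show that the mean squared error is at least of order $\min\{1,(\beta t)^{-3}\}$, and that tuning a constant penalty cannot raise the exponent beyond six. These lower bounds need neither incoherence nor exact recovery. Under a strict dual certificate, the mean error and the mean residual are both of exact order $(\beta t)^{-3}$, provided $\beta$ is bounded away from zero and $t$ exceeds a multiple of $\beta$. The constants in that statement depend on the size. We remove this dependence in the large-size limit for bounded rank and entries, under condition (6.1).

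Section 2 describes the model and Section 3 collects properties of the iteration. The lower bounds are proved in Section 4, and the upper bounds in Sections 5 and 6. Section 7 compares the first lower bound with published numerical results, and Section 8 concludes.

## 2. Preliminaries

### 2.1 *The random model*

Fix a matrix $A^*$, a number $M>0$ and index sets $\Gamma\subseteq\Omega$ with $N=|\Gamma|\geqslant1$. The matrix $E^*$ vanishes outside $\Gamma$, and its entries on $\Gamma$ are independent and uniform on $[-M,M]$. Put

$$b=P_\Omega(A^*+E^*),\qquad x^*=(A^*,\,E^*,\,P_\Omega(A^*)-A^*).$$

Then $\mathbb E\|E^*\|^2=NM^2/3$. Random choices of $A^*$, $\Omega$ and $\Gamma$ that are independent of the outlier values are covered by conditioning.

The state of (1.2) is $v=(x_2,x_3,\lambda)$. We start from

$$v^0=(\chi b,0,0),\qquad \chi\in\{0,1\}.\tag{2.1}$$

The choice $\chi=0$ is the zero start of He *et al.* (2015). The choice $\chi=1$ assigns all the data to the sparse component. We shall use the constants

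$$L=\sqrt\mu\,(t+\chi\sqrt\mu),\qquad W=\sqrt n+\tau n,\qquad B=\|A^*\|+M\sqrt N.$$

Note that $\|b\|\leqslant B$.

### 2.2 *Some notations*

For use in Section 6 we work in $L^2(\nu)$, with norm $\|\cdot\|$, where $\nu$ is a finite measure. Matrices correspond to the counting measure and the Frobenius norm. Each $\theta_i$ is the support function of a nonempty closed convex set $K_i$, where

$$K_2=\{\lambda\mid|\lambda|\leqslant\tau\text{ pointwise}\},\qquad K_3=\{\lambda\mid\lambda=0\text{ outside }\Omega\}.$$

For (1.1), $K_1$ is the unit ball of the spectral norm $\|\cdot\|_{\rm op}$. Recall that $g\in\partial\theta_i(x_i)$ if and only if $g\in K_i$ and $\langle g,x_i\rangle=\theta_i(x_i)$.

The functions $\theta_i$ are positively homogeneous. Hence $(\beta x^k,\lambda^k)$ is a run of (1.2) with penalty $1$ and right-hand side $\beta b$. We call it the *normalized run*.

For a run with $\beta=1$, define

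$$\|v\|_G^2=\mu\|x_2\|^2+\mu\|x_3\|^2+\|\lambda\|^2,$$

$$r_k=\|v^k-v^{k-1}\|_G,\qquad s_k=\|v^{k+1}-2v^k+v^{k-1}\|_G.$$

Thus $\mathrm{Res}_t=r_t^2/\beta^2$, with $r_t$ taken from the normalized run. The subproblems produce subgradients $g_i^{k+1}\in\partial\theta_i(x_i^{k+1})$, given by

$$g_1^{k+1}=\tilde\lambda^k=\lambda^{k+1}+\sum_{i=2}^3(x_i^{k+1}-x_i^k),\qquad g_i^{k+1}=\tilde\lambda^k-\mu(x_i^{k+1}-x_i^k),\quad i=2,3.\tag{2.2}$$

In particular, $g_i^k-\lambda^k$ is a fixed bounded linear function of $v^k-v^{k-1}$.

For a point $x^*$ with $\sum_ix_i^*=b$, set

$$F_i=\partial\theta_i(x_i^*),\qquad\Lambda=F_1\cap F_2\cap F_3,\qquad\mathcal V^*=\{x_2^*\}\times\{x_3^*\}\times\Lambda,$$

$$\Psi(x,\lambda)=\sum_{i=1}^3\big(\theta_i(x_i)-\langle\lambda,x_i\rangle\big),\qquad\varphi_k=\sum_{i=1}^3\big(\theta_i(x_i^*)-\langle g_i^k,x_i^*\rangle\big).$$

Every summand of $\varphi_k$ is non-negative. The same holds for $\Psi(x,\lambda)$ when $\lambda\in\Lambda$.

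## 3. Some properties

Throughout this section $\beta=1$. The first two lemmas rework the contraction and monotonicity estimates of He *et al.* (2015, Theorem 5.3 and Lemma 7.2), keeping some terms that we need later.

LEMMA 3.1 Consider two runs with arbitrary initial iterates and right-hand sides, and let $[\,\cdot\,]$ denote the difference of corresponding quantities. Put $u=(u_2,u_3,u_\lambda)=[v^{k+1}]-[v^k]$. Then

$$\|[v^k]\|_G^2-\|[v^{k+1}]\|_G^2+2\langle[\tilde\lambda^k],[b]\rangle=Q(u)+2\sum_{i=1}^3\langle[g_i^{k+1}],[x_i^{k+1}]\rangle,\tag{3.1}$$

where

$$Q(u)=\|u\|_G^2+2\langle u_\lambda,u_2+u_3\rangle\geqslant c_0\|u\|_G^2,\qquad c_0=1-\sqrt{2/\mu}.$$

The sum in (3.1) is non-negative. In particular, for fixed $b$ one iteration is nonexpansive in the $G$-norm.

*Proof.* By (2.2) and the multiplier update,

$$\sum_{i=1}^3\langle[g_i^{k+1}],[x_i^{k+1}]\rangle=\langle[\tilde\lambda^k],[b]-u_\lambda\rangle-\mu\sum_{i=2}^3\langle u_i,[x_i^{k+1}]\rangle.$$

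Substitute $[\tilde\lambda^k]=[\lambda^{k+1}]+u_2+u_3$ in the product with $u_\lambda$. Applying $2\langle y-z,y\rangle=\|y\|^2-\|z\|^2+\|y-z\|^2$ to each component of $v$ gives (3.1).

The bound on $Q$ follows from $\|u_2+u_3\|^2\leqslant2\|u_2\|^2+2\|u_3\|^2$ and Young's inequality. The sum is non-negative because subdifferentials are monotone. □

LEMMA 3.2 For $k\geqslant1$ and every $v^*=(x_2^*,x_3^*,\lambda^*)\in\mathcal V^*$, we have

$$r_k^2-r_{k+1}^2\geqslant c_0s_k^2,\tag{3.2}$$

$$\|v^{k-1}-v^*\|_G^2-\|v^k-v^*\|_G^2\geqslant c_0r_k^2+2\Psi(x^k,\lambda^*)+2\varphi_k.\tag{3.3}$$

Inequality (3.2) does not require $\mathcal V^*$ to be nonempty.

*Proof.* For (3.2), apply Lemma 3.1 to the run and its shift by one step. For (3.3), compare the run with the constant run $(x^*,\lambda^*)$, and use

$$\sum_{i=1}^3\langle g_i^k-\lambda^*,x_i^k-x_i^*\rangle=\Psi(x^k,\lambda^*)+\varphi_k.\tag{3.4}$$

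This identity holds because $\langle g_i^k,x_i^k\rangle=\theta_i(x_i^k)$ and $\langle\lambda^*,x_i^*\rangle=\theta_i(x_i^*)$. □

The next lemma limits how strongly the subgradient of the sparse component can react to the data.

LEMMA 3.3 Two runs started according to (2.1), with the same $\chi$, satisfy

$$\|P_\Omega([g_2^t])\|\leqslant L\,\|[b]\|\qquad\forall t\geqslant1.$$

*Proof.* Let $q(u)=\mu\|u_2\|^2+\mu\|u_3\|^2-\|u_2+u_3\|^2$. Its integrand is pointwise non-negative, and $u_3=0$ on $\Omega$. Hence $q(u)\geqslant(\mu-1)\|P_\Omega(u_2)\|^2$.

By (2.2), $Q(u)=q(u)+\|[\tilde\lambda^k]-[\lambda^k]\|^2$. Therefore (3.1) gives

$$\begin{aligned}\|[v^{k+1}]\|_G^2+q(u)&\leqslant\|[v^k]\|_G^2+2\langle[\tilde\lambda^k],[b]\rangle-\|[\tilde\lambda^k]-[\lambda^k]\|^2\\&\leqslant\|[v^k]\|_G^2+2\langle[\lambda^k],[b]\rangle+\|[b]\|^2\\&\leqslant\big(\|[v^k]\|_G+\|[b]\|\big)^2.\end{aligned}$$

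Since $\|[v^0]\|_G=\chi\sqrt\mu\,\|[b]\|$, induction yields, with $u=[v^t]-[v^{t-1}]$,

$$\|[\lambda^t]\|^2+(\mu-1)\|P_\Omega(u_2)\|^2\leqslant(t+\chi\sqrt\mu)^2\|[b]\|^2.$$

On $\Omega$ we have $[g_2^t]=[\lambda^t]-(\mu-1)u_2$. By the Cauchy–Schwarz inequality, $\|P_\Omega([g_2^t])\|^2$ is at most $\mu$ times the left-hand side above. □

## 4. Lower bounds

We return to the model of Section 2.1 with a general penalty. The argument rests on one observation. If $E^t_{ij}$ has the sign of $E^*_{ij}$, then $(g_2^t)_{ij}=\tau\operatorname{sign}(E_{ij}^*)$. This value jumps when $E_{ij}^*$ crosses zero, whereas $(g_2^t)_{ij}$ is Lipschitz continuous in the data.

THEOREM 4.1 For every $\beta>0$, every $t\geqslant1$ and every event $\mathcal E$ determined by the signs of $E^*$, we have

$$\mathbb E\big(\|E^t-E^*\|^2\,\mathbf 1_{\mathcal E}\big)\geqslant(2\mathbb P(\mathcal E)-1)\,\frac{NM^2}3\min\left\{\frac12,\Big(\frac{\tau}{L\beta M}\Big)^3\right\}.$$

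In particular, for the zero start,

$$\frac{\mathbb E\|E^t-E^*\|^2}{\mathbb E\|E^*\|^2}\geqslant\min\left\{\frac12,\Big(\frac{\tau}{\sqrt\mu\,\beta Mt}\Big)^3\right\}.\tag{4.1}$$

*Proof.* Fix $(i,j)\in\Gamma$ and condition on all other entries of $E^*$. Regard $E_{ij}^t$ and $g=(g_2^t)_{ij}$ as functions of $e=E_{ij}^*$. Lemma 3.3, applied to the normalized run, shows that $g$ has Lipschitz constant at most $L\beta$. Put

$$e_+=\inf\{e\in(0,M]\mid E_{ij}^t(e)>0\},\qquad e_-=\inf\{e\in(0,M]\mid E_{ij}^t(-e)<0\},$$

with the value $M$ for an empty set. On $(-e_-,e_+)$ we have $|E_{ij}^t-e|\geqslant|e|$. The conditional mean of $(E_{ij}^t-e)^2$ is thus at least $(e_+^3+e_-^3)/(6M)$.

If one of the two sets is empty, this is at least $M^2/6$. Otherwise $g(e_+)=\tau$ and $g(-e_-)=-\tau$ by continuity. Then $e_++e_-\geqslant2\tau/(L\beta)$, and convexity gives the bound $(\tau/(L\beta))^3/(3M)$.

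Let $\mathcal E_{ij}\subseteq\mathcal E$ be the event that the sign pattern lies in $\mathcal E$ for both choices of the sign at $(i,j)$. It does not depend on $e$, and its probability is at least $2\mathbb P(\mathcal E)-1$. Integrating over $\mathcal E_{ij}$ and summing over $\Gamma$ proves the assertion. □

A bound on a mean could be caused by rare instances. It also does not cover a penalty computed from the data, such as rule (8.4) of He *et al.* (2015). The next theorem deals with both points.

THEOREM 4.2 Let $t\geqslant1$ and $0<\delta\leqslant M$. With probability at least $1-(3B/\delta)\exp(-N\delta/(32M))$, we have

$$\|E^t-E^*\|^2\geqslant\frac{N\delta^3}{256M}\qquad\text{simultaneously for all }\ 0<\beta\leqslant\bar\beta:=\frac{\tau}{3L\delta}.$$

*Proof.* Let $S=\{(i,j)\in\Gamma\mid\delta/2<|E_{ij}^*|\leqslant\delta\}$. Its size is binomial with mean $N\delta/(2M)$. By Chernoff's inequality,

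$$|S|\geqslant N\delta/(4M)\tag{4.2}$$

except with probability at most $\exp(-N\delta/(16M))$. Condition on all magnitudes and on the signs outside $S$, and assume (4.2). The remaining signs form a uniform vector $\sigma\in\{\pm1\}^S$.

First fix $\beta\leqslant\bar\beta$. Call an entry of $S$ *resolved* if $\sigma_{ij}(g_2^t)_{ij}>\tau/2$. Let $\mathcal A$ be the set of patterns $\sigma$ with fewer than $|S|/16$ unresolved entries.

Take $\sigma,\sigma'\in\mathcal A$ at Hamming distance $h$. Their normalized right-hand sides differ by at most $2\bar\beta\delta\sqrt h$ in norm. At least $h-|S|/8$ entries have opposite signs in the two patterns and are resolved in both. At each of them the two values of $g_2^t$ differ by more than $\tau$. Lemma 3.3 gives

$$\tau^2(h-|S|/8)\leqslant4L^2\bar\beta^2\delta^2h=\tfrac49\tau^2h,$$

so $h\leqslant|S|/4$. Thus $\mathcal A$ lies in a Hamming ball of radius $|S|/4$. By Hoeffding's inequality and (4.2),

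$$\mathbb P(\sigma\in\mathcal A)\leqslant\exp(-|S|/8)\leqslant\exp(-N\delta/(32M)).$$

Now apply this to the penalties $l\bar\beta/J$, $l=1,\dots,J$, where $J=\lceil B/\delta\rceil$. Since $J+1\leqslant3B/\delta$, the total failure probability is at most the stated one.

Every $\beta\in(0,\bar\beta]$ lies within $\bar\beta/J$ of a grid point. By Lemma 3.3, passing from that grid point to $\beta$ changes each entry of $P_\Omega(g_2^t)$ by at most $L\bar\beta B/J\leqslant\tau/3$. An entry that is unresolved at the grid point therefore satisfies $\sigma_{ij}(g_2^t)_{ij}<\tau$ at $\beta$. This forces $\sigma_{ij}E_{ij}^t\leqslant0$, and hence $|E_{ij}^t-E_{ij}^*|>\delta/2$. There are at least $|S|/16\geqslant N\delta/(64M)$ such entries. □

Small outliers thus call for a large penalty. A large penalty, however, makes the primal variables move slowly.

LEMMA 4.3 For every $\beta>0$ and $t\geqslant1$, we have $\|E^t-E^0\|\leqslant3tW/\beta$.

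*Proof.* Consider the normalized run. We have $\|\tilde\lambda^0\|\leqslant\sqrt n$ and $\|g_2^1\|\leqslant\tau n$. Moreover,

$$x_2^1-x_2^0=(\tilde\lambda^0-g_2^1)/\mu,\qquad x_3^1-x_3^0=(\tilde\lambda^0-P_\Omega(\tilde\lambda^0))/\mu.$$

Both have norm at most $W/\mu$, and (2.2) gives $\|\lambda^1\|\leqslant2W$. Hence $r_1\leqslant3W$. By (3.2), $\|v^t-v^0\|_G\leqslant3tW$. Dividing by $\beta$ proves the assertion. □

To combine the two effects, set

$$R=\tfrac12M\sqrt N\quad\text{if }\chi=0,\qquad R=\min\{\tfrac12M\sqrt N,\ \|P_\Omega(A^*)\|\}\quad\text{if }\chi=1.$$

THEOREM 4.4 Let $t\geqslant1$, assume $R>0$, and put $\delta=\tau R/(18tLW)$. With probability at least $1-(4B/\delta)\exp(-N\delta/(32M))$, we have

$$\inf_{\beta>0}\|E^t-E^*\|^2\geqslant\frac{N\delta^3}{256M}.$$

*Proof.* Since $W\geqslant\tau n$, we have $\delta\leqslant R/(18n)\leqslant M/36$. Theorem 4.2 therefore covers all $\beta\leqslant\bar\beta$.

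If $\chi=1$, then $\|E^0-E^*\|=\|P_\Omega(A^*)\|\geqslant R$. If $\chi=0$, Hoeffding's inequality gives $\|E^0-E^*\|\geqslant R$ except with probability at most $\exp(-N/72)\leqslant\exp(-N\delta/(32M))$.

For $\beta>\bar\beta$, Lemma 4.3 gives $\|E^t-E^0\|\leqslant R/2$. Consequently $\|E^t-E^*\|^2\geqslant R^2/4\geqslant n^2\delta^2\geqslant N\delta^3/M$. □

REMARK 4.5 Take $\tau=1/\sqrt n$, $N=\rho n^2$ and the zero start. Then $\delta=M\sqrt\rho/(72\sqrt\mu\,t^2)$, and Theorem 4.4 gives

$$\inf_{\beta>0}\frac{\|E^t-E^*\|^2}{\|E^*\|^2}\geqslant c\,(\rho/\mu)^{3/2}\,t^{-6}$$

with an absolute constant $c>0$. For fixed $\rho$, $\mu$ and $M$, the probability tends to one if $\|A^*\|$ grows at most polynomially in $n$ and $t=o(n/\sqrt{\log n})$. The infimum is inside the event, so the penalty may depend on the data, on the solution and on $t$.

REMARK 4.6 If all entries are observed, then $x_3^k=0$, and $q$ and $Q$ are non-negative for every $\mu\geqslant1$. The proofs of Lemma 3.3 and of this section then apply for all $\mu\geqslant1$. The case $\mu=1$ is the classical two-block ADMM.

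## 5. Upper bounds

We now show that the exponents three and six are attained. We first work in $L^2(\nu)$ with $\beta=1$, under three error bounds, and verify them afterwards.

**Assumption H.** There are $\kappa>0$ and $\lambda^\circ\in\Lambda$ such that

(a) $\|x-x^*\|\leqslant\kappa\big(\Psi(x,\lambda^\circ)+\|\sum_ix_i-b\|\big)$ for all $x$;

(b) $\operatorname{dist}(\lambda,\Lambda)\leqslant\kappa\sum_i\operatorname{dist}(\lambda,F_i)$ for all $\lambda$;

(c) $\operatorname{dist}(g,F_i)^2\leqslant\kappa\big(\theta_i(x_i^*)-\langle g,x_i^*\rangle\big)$ for $i\in\{1,3\}$ and all $g\in K_i$.

We do not assume (c) for $i=2$, because its constant would depend on the smallest outlier.

Let $v^\circ=(x_2^*,x_3^*,\lambda^\circ)$ and $D\geqslant\|v^0-v^\circ\|_G$. Write $y_k=\|\lambda^k-\lambda^{k-1}\|$, and let $d_k$ be the $G$-distance from $v^k$ to $\mathcal V^*$. Up to and including Theorem 5.4, the positive constants $c$, $C$, $C_1$ and $C_2$ depend only on $\kappa$, $\mu$, $\tau$ and the mass of $\nu$. The values of $c$ and $C$ may change from line to line.

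LEMMA 5.1 Under Assumption H there is an integer $1\leqslant k_0\leqslant C(1+D)$, depending only on $D$ and these parameters, such that

$$d_k\leqslant C\quad\text{and}\quad\|x^k-x^*\|\leqslant Cy_k\leqslant Cr_k\qquad\forall k\geqslant k_0.\tag{5.1}$$

*Proof.* Put $D_k=\|v^k-v^\circ\|_G$ and $\Psi_k=\Psi(x^k,\lambda^\circ)$. Both $g_2^k$ and $\lambda^\circ$ lie in the bounded set $K_2$, so (2.2) gives $\|\lambda^k-\lambda^\circ\|\leqslant C(1+r_k)$. By (a), $\|x^k-x^*\|\leqslant\kappa(\Psi_k+y_k)$. Using $r_k\leqslant1+r_k^2$ and (3.3), we obtain

$$D_k\leqslant C_1(1+D_{k-1}^2-D_k^2)$$

for some $C_1\geqslant1$. If $D_k\geqslant2C_1$, then $D_{k-1}^2\geqslant D_k^2+D_k/(2C_1)$, and so $D_{k-1}\geqslant D_k+1/(8C_1)$. As $D_k$ is nonincreasing, $d_k\leqslant D_k\leqslant2C_1$ for all $k\geqslant k'=\lceil8C_1D\rceil$. By (3.2) and (3.3),

$$r_{k'+j}^2\leqslant4C_1^2/(c_0j)\qquad\forall j\geqslant1.$$

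For $k>k'$, identity (3.4) and (2.2) give

$$\Psi_k\leqslant\langle\lambda^k-\lambda^\circ,\lambda^{k-1}-\lambda^k\rangle+\sum_i\langle g_i^k-\lambda^k,x_i^k-x_i^*\rangle\leqslant2C_1y_k+Cr_k\|x^k-x^*\|.$$

Insert this in (a). Once $k-k'$ exceeds a constant, $\kappa Cr_k\leqslant1/2$, and the last term can be absorbed into the left-hand side. □

The usual contraction argument gives $r_{k+j}^2=O(d_k^2/j)$. The next lemma gains a factor $j$ by showing that $\varphi_k$ decreases up to summable errors.

LEMMA 5.2 Under Assumption H, we have $r_{k+j}^2\leqslant Cd_k^2/j^2$ for all $k\geqslant k_0$ and $j\geqslant2$.

*Proof.* Taking in (3.3) the point of $\mathcal V^*$ nearest to $v^{k-1}$, we get

$$d_{k-1}^2-d_k^2\geqslant c_0r_k^2+2\varphi_k.\tag{5.2}$$

Let $k\geqslant k_0$. Since $g_i^{k+1}$ maximizes $\langle\cdot,x_i^{k+1}\rangle$ over $K_i$,

$$\varphi_k-\varphi_{k+1}=\sum_i\langle g_i^{k+1}-g_i^k,x_i^*\rangle\geqslant\sum_i\langle g_i^{k+1}-g_i^k,x_i^*-x_i^{k+1}\rangle.$$

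By (2.2), $g_i^{k+1}-g_i^k$ differs from $\lambda^{k+1}-\lambda^k$ by at most $Cs_k$ in norm. Also $\sum_i(x_i^*-x_i^{k+1})=\lambda^{k+1}-\lambda^k$. With (5.1), it follows that

$$\varphi_k-\varphi_{k+1}\geqslant y_{k+1}^2-Cs_ky_{k+1}\geqslant\tfrac12y_{k+1}^2-Cs_k^2.\tag{5.3}$$

Moreover, (5.1) gives $r_{k+1}\leqslant C(y_{k+1}+y_k)\leqslant C(y_{k+1}+s_k)$, and (3.2) gives $\sum_{k\geqslant l}s_k^2\leqslant r_l^2/c_0$. Summing (5.3) over $k\geqslant l$ and using (5.2), we obtain

$$\sum_{k>l}r_k^2\leqslant C(\varphi_l+r_l^2)\leqslant C(d_{l-1}^2-d_l^2)\qquad\forall l\geqslant k_0.$$

A second summation, over $l>k$, yields $\sum_{j\geqslant2}(j-1)r_{k+j}^2\leqslant Cd_k^2$. The assertion follows because $r_k$ is nonincreasing. □

LEMMA 5.3 Under Assumption H, for all $k\geqslant k_0$ and $0<\delta\leqslant1$ we have

$$d_k^2\leqslant C_2\,\nu\{0<|x_2^*|\leqslant\delta\}+\frac{C_2}\delta(d_{k-1}^2-d_k^2).$$

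*Proof.* By (5.1), (b) and (2.2),

$$d_k^2\leqslant Cr_k^2+C\sum_i\operatorname{dist}(g_i^k,F_i)^2.$$

The summands with $i=1,3$ are at most $\kappa\varphi_k$ by (c).

On $\{x_2^*\ne0\}$ put $w=\tau-\operatorname{sign}(x_2^*)g_2^k$, and put $w=0$ elsewhere. Then $0\leqslant w\leqslant2\tau$ and $\int|x_2^*|w\,{\rm d}\nu\leqslant\varphi_k$. Therefore

$$\operatorname{dist}(g_2^k,F_2)^2=\int w^2\,{\rm d}\nu\leqslant4\tau^2\nu\{0<|x_2^*|\leqslant\delta\}+2\tau\varphi_k/\delta.$$

Now apply (5.2). □

THEOREM 5.4 Let $x^*$ be deterministic or random, and let Assumption H hold with deterministic $\kappa$ and $D$. Suppose that $\mathbb E\,\nu\{0<|x_2^*|\leqslant\delta\}\leqslant\alpha\delta$ for all $\delta>0$. Then, for all $t\geqslant C(1+D)$,

$$\mathbb E\|x^t-x^*\|^2\leqslant C\,\mathbb Er_t^2\qquad\text{and}\qquad\mathbb Er_t^2\leqslant C(\alpha+1/t)\,t^{-3}.$$

*Proof.* The first inequality follows from (5.1). For the second, fix $t$ and put $z_k=\mathbb Ed_k^2/(\alpha+1/t)$. This sequence is nonincreasing, and $z_{k_0}\leqslant Ct$. If it reaches zero, it stays there.

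For $k>k_0$ with $z_k>0$, take expectations in Lemma 5.3 with $\delta=\min\{1,z_k/(2C_2)\}$. This gives

$$z_{k-1}-z_k\geqslant c\min\{z_k,z_k^2\}.$$

Thus $z_k$ decreases geometrically until it is at most $1$, which takes at most $C(1+\log t)$ steps. From then on, $1/z_k-1/z_{k-1}\geqslant c/(1+c)$. For $t\geqslant C(1+D)$ we conclude that $z_{\lfloor t/2\rfloor}\leqslant C/t$. Lemma 5.2 with $k=\lfloor t/2\rfloor$ and $j=t-k$ finishes the proof. □

We now verify Assumption H for (1.1). Let $A^*=U\Sigma V^{\rm T}\neq0$ be a compact singular value decomposition, and let $T=\{UX^{\rm T}+YV^{\rm T}\}$ be the tangent space at $A^*$. A *strict dual certificate* is a matrix $\lambda^\circ$ with

$$P_T(\lambda^\circ)=UV^{\rm T},\qquad\|P_{T^\perp}(\lambda^\circ)\|_{\rm op}<1,$$

$$\lambda^\circ=\tau\operatorname{sign}(E^*)\ \text{on }\Gamma,\qquad|\lambda^\circ|<\tau\ \text{on }\Omega\setminus\Gamma,\qquad\lambda^\circ=0\ \text{outside }\Omega.$$

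Together with injectivity of $P_{\Omega\setminus\Gamma}$ on $T$, this is the usual sufficient condition for exact recovery; see Candès *et al.* (2011, Section 2). Its use to obtain stability estimates like (a) is also known (Zhou *et al.*, 2010). Let $\mathcal E$ be the event that a strict dual certificate exists. It is determined by the signs of $E^*$.

LEMMA 5.5 Let $P_{\Omega\setminus\Gamma}$ be injective on $T$, and let $\beta_0>0$. On $\mathcal E$, the normalized problem, with the point $\beta x^*$, satisfies Assumption H. The constant $\kappa$ can be chosen independently of $E^*$ and of $\beta\geqslant\beta_0$.

*Proof.* There are finitely many sign patterns, so we may fix one, together with a certificate.

(a) If $\Psi(x,\lambda^\circ)$ is finite, then $P_\Omega(x_3)=0$. The inequality $\|x_1\|_*\geqslant\langle UV^{\rm T},x_1\rangle+\|P_{T^\perp}(x_1)\|_*$ and the strictness of the certificate give

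$$\Psi(x,\lambda^\circ)\geqslant c\big(\|P_{T^\perp}(x_1)\|_*+\|P_{\Gamma^c}(x_2)\|_1\big).$$

Consider the linear map $x\mapsto(P_{T^\perp}(x_1),P_{\Gamma^c}(x_2),P_\Omega(x_3),\sum_ix_i)$. In its kernel, $x_1$ lies in $T$ and vanishes on $\Omega\setminus\Gamma$, so $x_1=0$. Then $x_2=x_3=0$, because their supports are disjoint. The map is thus injective, and applying it to $x-\beta x^*$ gives (a).

(b) We have $F_1=\{UV^{\rm T}+Y\mid Y\in T^\perp,\ \|Y\|_{\rm op}\leqslant1\}$ and $F_3=K_3$. None of the sets $F_i$ depends on $\beta$ or on the outlier magnitudes, and $\lambda^\circ$ is in the relative interior of each.

Finitely many closed convex sets in a Euclidean space with a common relative interior point satisfy (b) on every bounded set (Bauschke *et al.*, 1999). As $\Lambda$ is bounded, (b) holds within distance $1$ of $\Lambda$. It extends to every $\lambda$ by convexity of $\operatorname{dist}(\cdot,F_i)$ along the segment from $\lambda$ to its projection onto $\Lambda$.

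(c) The case $i=3$ is trivial. If $\|g\|_{\rm op}\leqslant1$, then $UV^{\rm T}+P_{T^\perp}(g)\in F_1$. Hence

$$\operatorname{dist}(g,F_1)^2\leqslant\|gV-U\|^2+\|g^{\rm T}U-V\|^2\leqslant4\operatorname{tr}(I-U^{\rm T}gV).$$

The diagonal entries of $I-U^{\rm T}gV$ are non-negative. Therefore

$$\theta_1(\beta A^*)-\langle g,\beta A^*\rangle\geqslant\beta_0\,\big(\min_j\Sigma_{jj}\big)\operatorname{tr}(I-U^{\rm T}gV),$$

which proves (c). □

THEOREM 5.6 Fix $n$, $A^*\ne0$, $\Omega$, $\Gamma$, $M$, $\tau$, $\mu>2$, $\chi$ and $\beta_0>0$. Assume that $P_{\Omega\setminus\Gamma}$ is injective on $T$ and that $\mathbb P(\mathcal E)>1/2$. There are $c,C>0$, depending on these data, such that

$$\frac c{(\beta t)^3}\leqslant\mathbb E\big(\|x^t-x^*\|^2\mid\mathcal E\big)\leqslant\frac C{(\beta t)^3}\qquad\forall\beta\geqslant\beta_0,\ \forall t\geqslant C\beta.\tag{5.4}$$

The same bounds hold for $\mathbb E(\mathrm{Res}_t\mid\mathcal E)$. Moreover, for all sufficiently large $t$,

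$$c\,t^{-6}\leqslant\inf_{\beta>0}\mathbb E\big(\|x^t-x^*\|^2\mid\mathcal E\big)\leqslant C\,t^{-6}.\tag{5.5}$$

*Proof.* The outlier magnitudes are independent of $\mathcal E$. Conditionally on $\mathcal E$, Theorem 5.4 applies to the normalized run with $1+D\leqslant C\beta$ and $\alpha=N/(\beta M)$. For $t\geqslant C\beta$ it bounds the mean of $r_t^2$ by $C/(\beta t^3)$. Dividing by $\beta^2$ gives the upper bounds for the error and the residual.

The lower bound in (5.4) follows from Theorem 4.1, since $\beta t\geqslant\beta_0$. It passes to the residual by (5.1).

The upper bound in (5.5) follows by taking $\beta=t/C$ in (5.4). For the lower bound, note that $R>0$, because $A^*$ is a nonzero element of $T$. If $\beta\leqslant6tW/R$, Theorem 4.1 gives the bound $ct^{-6}$. If $\beta>6tW/R$, Lemma 4.3 gives $\|E^t-E^*\|\geqslant R/2$ on the event $\|E^0-E^*\|\geqslant R$. That event has a positive conditional probability which does not depend on $t$ or $\beta$. □

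REMARK 5.7 Theorem 5.6 is consistent with local linear convergence. For a single instance in $\mathcal E$, Lemma 5.3 gives a linear rate once $\delta$ is below the smallest normalized outlier. The polynomial lower bound is nevertheless typical, by Theorem 4.2, as long as $N\delta/M$ is large compared with $\log(B/\delta)$, where $\delta=\min\{M,\tau/(3L\beta)\}$.

## 6. Further discussion for large matrices

The constants in Theorem 5.6 depend on the size, and for fixed size the mean is eventually carried by rare instances. We now show that the lower bounds are also sharp when $n\to\infty$ first.

Let $A^*=A_n^*$ be deterministic, with rank bounded independently of $n$ and with $|A^*_{ij}|\leqslant M$. Independently, let each entry be missing with probability $1-p$, observed and clean with probability $p-\rho$, and observed and corrupted with probability $\rho$, where $0<\rho<p\leqslant1$. Set

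$$\tau=\tau_0/\sqrt n,\qquad\beta=\gamma/\sqrt n,\qquad\Theta=\tau_0+(1-\chi)\gamma M.$$

Multiply the objective, the penalty and the multiplier by $\sqrt n$, and then normalize. The result is a run with penalty $1$, weight $\tau_0$ and right-hand side $\gamma b$. Its $x_1$-step is the singular value soft thresholding $\mathcal D$ at level $\sqrt n$.

We compare this run with a *reference problem*, one for each $a\in[-M,M]$. Let $\nu$ be the law of $(\omega,e)$, where $\omega\in\{0,1\}$ indicates whether an entry is observed and $e$ is its outlier value. Thus $\nu$ has a clean atom $(1,0)$, a missing atom $(0,0)$ if $p<1$, and a continuous part. In $L^2(\nu)$, take the weight $\tau_0$, the observed set $\{\omega=1\}$ and

$$K_1=\Big\{\lambda\Bigm|\int\lambda\,{\rm d}\nu=0\Big\},\qquad b=\gamma\omega(a+e),\qquad x^*=\gamma\big(a,\,e,\,-(1-\omega)a\big).$$

Here $\theta_1$ is the indicator function of the constants, so the $x_1$-step takes a mean. The other steps act pointwise, by the same formulas as for matrices. We start from (2.1).

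LEMMA 6.1 The reference problem satisfies Assumption H with $\kappa$ depending only on $\tau_0$, $p$ and $\rho$. Its iterates satisfy

$$|\tilde\lambda^k|\leqslant C_\mu\Theta\ \text{ pointwise},\qquad\|\tilde\lambda^k\|^2\leqslant4C_\mu^2\Theta^2(1-p+\rho)\qquad\forall k\geqslant0,$$

where $C_\mu$ depends only on $\mu$.

*Proof.* Take $\lambda^\circ=\tau_0\operatorname{sign}(e)$. It has mean zero by symmetry, and it lies in $\Lambda$.

If $\Psi(x,\lambda^\circ)$ is finite, then $x_1$ is constant, $\omega x_3=0$, and $\Psi(x,\lambda^\circ)\geqslant\tau_0\int_{\{e=0\}}|x_2|\,{\rm d}\nu$. Thus $\Psi$ controls $x_2$ on the atoms. The constraint residual on the clean atom then controls $x_1-\gamma a$. On the continuous part it controls $x_2-x_2^*$, and on the missing atom it controls $x_3-x_3^*$. This proves (a).

The distances from $\lambda$ to $F_2$ and $F_3$ control $\lambda-\lambda^\circ$ on the continuous part and on the missing atom, respectively. The distance to $F_1$ equals $|\int\lambda\,{\rm d}\nu|$, and so controls the remaining value on the clean atom. This proves (b). Finally, (c) holds because $F_i=K_i$ for $i=1,3$.

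In the rest of the proof, $C$ depends only on $\mu$. We have $\tilde\lambda^0=(1-\chi)(b-\int b\,{\rm d}\nu)$, so $|\tilde\lambda^0|\leqslant4\Theta$. The formulas in the proof of Lemma 4.3 show that $v^1-v^0$ is pointwise bounded by $C\Theta$. Hence $r_k\leqslant C\Theta$ for all $k\geqslant1$.

Put $\xi^k=x_2^k+x_3^k$. Since $x_1^{k+1}=\int(b-\xi^k+\lambda^k)\,{\rm d}\nu$, we get $|x_1^{k+2}-x_1^{k+1}|\leqslant C\Theta$ for $k\geqslant0$. It follows that $|\tilde\lambda^1|\leqslant C\Theta$ as well.

With $\eta=(2-\omega)/\mu\in(0,1)$, the iteration gives

$$\xi^{k+1}-\xi^k=\eta\tilde\lambda^k-g_2^{k+1}/\mu,\qquad\tilde\lambda^{k+1}-\tilde\lambda^k=b-x_1^{k+2}-2\xi^{k+1}+\xi^k.$$

Eliminating $\xi$, we obtain, for $k\geqslant1$,

$$\tilde\lambda^{k+1}-2(1-\eta)\tilde\lambda^k+(1-\eta)\tilde\lambda^{k-1}=(2g_2^{k+1}-g_2^k)/\mu-(x_1^{k+2}-x_1^{k+1}).$$

The right-hand side is pointwise bounded by $C\Theta$, and both characteristic roots have modulus $\sqrt{1-\eta}<1$. This proves the pointwise bound.

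Since $\tilde\lambda^k$ has mean zero, $\|\tilde\lambda^k\|^2\leqslant\int(\tilde\lambda^k-\tilde\lambda^k(1,0))^2\,{\rm d}\nu$. The integrand vanishes on the clean atom, which gives the second bound. □

We use the following consequence of Bandeira & van Handel (2016, Corollary 3.12 and Remark 3.13). Let an $n\times n$ matrix $\Xi$ have independent centred entries, bounded by $K$ and with variances at most $\varsigma^2$. Then, for an absolute constant $C_0$,

$$\mathbb P\big(\|\Xi\|_{\rm op}>C_0\varsigma\sqrt n+s\big)\leqslant2n\exp\big(-s^2/(C_0K^2)\big)\qquad\forall s>0.$$

The idea that singular value thresholding recovers an approximately low-rank mean is taken from Chatterjee (2015).

THEOREM 6.2 In the setting of this section, fix $\gamma_0>0$. There are $c_1>0$ depending only on $\mu$, and $c,C>0$ depending only on $\mu,\tau_0,p,\rho,M,\gamma_0$, with the following property. If $\gamma\geqslant\gamma_0$, $t\geqslant C\gamma$ and

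$$\Theta^2(1-p+\rho)\leqslant c_1,\tag{6.1}$$

then

$$\frac c{(\gamma t)^3}\leqslant\liminf_{n\to\infty}\frac{\mathbb E\|x^t-x^*\|^2}{n^2}\leqslant\limsup_{n\to\infty}\frac{\mathbb E\|x^t-x^*\|^2}{n^2}\leqslant\frac C{(\gamma t)^3}.$$

The same bounds hold with $\mathrm{Res}_t$ in place of $\|x^t-x^*\|^2$.

*Proof.* Form matrices $\bar x_1^k$, $\bar v^k$ and $\Xi^k$ as follows. Their $(i,j)$ entries are the reference iterates $x_1^k$, $v^k$ and $\tilde\lambda^k$ for $a=A_{ij}^*$, evaluated at $(\omega_{ij},E_{ij}^*)$.

One step of the normalized matrix iteration from $\bar v^k$ produces $\mathcal D(\bar x_1^{k+1}+\Xi^k)$ in place of $\bar x_1^{k+1}$. The remaining updates are the same Lipschitz maps in both iterations. Put

$$\varepsilon_k=\|\mathcal D(\bar x_1^{k+1}+\Xi^k)-\bar x_1^{k+1}\|.$$

The normalized matrix run starts at $\bar v^0$. By nonexpansiveness, it satisfies

$$\|v^{k+1}-\bar v^{k+1}\|_G\leqslant\|v^k-\bar v^k\|_G+C\varepsilon_k,\qquad\|x_1^{k+1}-\bar x_1^{k+1}\|\leqslant C\|v^k-\bar v^k\|_G+\varepsilon_k.\tag{6.2}$$

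We claim that $\mathbb E\varepsilon_k^2=o(n^2)$ for each fixed $k$. The entries of $\Xi^k$ are independent and centred. By Lemma 6.1 and (6.1), a small enough $c_1$ ensures $C_0\varsigma\leqslant1/2$. Hence $\|\Xi^k\|_{\rm op}\leqslant\sqrt n$ with probability tending to one.

The matrix $\bar x_1^{k+1}$ is obtained by applying a continuous function on $[-M,M]$, independent of $n$, to the entries of $A^*$. Given $\epsilon>0$, approximate this function uniformly within $\epsilon$ by a polynomial. The $j$th entrywise power of $A^*$ has rank at most $(\operatorname{rank}A^*)^j$. We thus obtain a matrix $Y$ with $\|Y-\bar x_1^{k+1}\|\leqslant\epsilon n$ and rank at most some $\varrho$ independent of $n$.

Suppose that $\|\Xi^k\|_{\rm op}\leqslant\sqrt n$. By Weyl's inequality, $\mathcal D(Y+\Xi^k)$ has rank at most $\varrho$. It also lies within $2\sqrt n$ of $Y$ in the spectral norm. As $\mathcal D$ is nonexpansive,

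$$\varepsilon_k\leqslant2\epsilon n+2\sqrt{2\varrho n}.$$

In all cases $\varepsilon_k=O(n)$, since the entries of $\bar x_1^{k+1}$ and $\Xi^k$ are bounded. The claim follows by letting $n\to\infty$ and then $\epsilon\to0$.

By (6.2), the normalized matrix iterates up to time $t$ differ from the reference matrices by $o(n^2)$ in mean square. After division by $n^2$, their mean squared error and mean residual therefore differ by $o(1)$ from the corresponding reference quantities, averaged over $a=A_{ij}^*$.

Theorem 5.4 applies to every reference problem, with $1+D\leqslant C\gamma$ and $\alpha=\rho/(\gamma M)$. Dividing by $\gamma^2$ proves the upper bounds. The lower bound for the error follows from Theorem 4.1 by conditioning on $\Omega$ and $\Gamma$, because $\tau/\beta=\tau_0/\gamma$ and $\mathbb EN=\rho n^2$. It passes to the residual by (5.1) for the reference problems. □

REMARK 6.3 For $\chi=1$, condition (6.1) does not involve $\gamma$. It holds for the usual weight $\tau_0=1$ if the fraction of missing and corrupted entries is small enough. It holds for all $0<\rho<p\leqslant1$ if $\tau_0$ is small enough. Taking $\gamma=t/C$ for large $t$ then gives a limiting mean squared error per entry of $O(t^{-6})$. This matches Theorem 4.4 when $\|P_\Omega(A^*)\|$ is of order $n$. For $\chi=0$, condition (6.1) bounds $\gamma$, so the exponent six is attained here only in the fixed-size sense of (5.5).

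## 7. Comparison with numerical results

We evaluate (4.1) for the eight experiments in Table 1 of He *et al.* (2015). There $M=500$, $\tau=1/\sqrt n$, $\mu=2.01$, and 80% of the entries are observed. We take $t$ to be the reported number of singular value decompositions. We estimate $\beta$ from their rule (8.4), replacing the mean absolute observed entry by

$$(1-f)\sqrt{2\operatorname{rank}(A^*)/\pi}+250f,\qquad f=N/|\Omega|.$$

The lower bound in Table 1 below is the square root of the right-hand side of (4.1).

TABLE 1 *Relative error of the sparse component*

| $n$ | rank | $N/n^2$ | $t$ | lower bound | reported error |
|---|---|---|---|---|---|
| 500 | 25 | 0.05 | 37 | 8.4e−6 | 2.64e−5 |
| 500 | 25 | 0.10 | 38 | 7.5e−6 | 2.16e−5 |
| 500 | 50 | 0.05 | 43 | 7.5e−6 | 3.93e−5 |
| 500 | 50 | 0.10 | 46 | 6.0e−6 | 2.91e−5 |
| 1000 | 50 | 0.05 | 45 | 4.2e−6 | 1.03e−5 |
| 1000 | 50 | 0.10 | 47 | 3.5e−6 | 1.17e−5 |
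| 1000 | 100 | 0.05 | 56 | 3.5e−6 | 1.49e−5 |
| 1000 | 100 | 0.10 | 59 | 2.7e−6 | 1.91e−5 |

The reported errors exceed the lower bound by factors between about 2.5 and 7. This comparison is only an illustration: in those experiments $\beta$ and $t$ depend on the data, whereas (4.1) concerns a mean for fixed $\beta$ and $t$.

## 8. Conclusions

On noiseless RPCA with uniform outliers, and under the assumptions of Theorem 5.6 or Theorem 6.2, the $O(1/t)$ residual bound for (1.2) improves on average to the exact order $t^{-3}$. Under the assumptions of Theorem 5.6, the best constant penalty for a given number of iterations yields a mean squared error of exact order $t^{-6}$. The lower bounds for the sparse component hold at every rank and need no recovery assumption.

We have not proved a separate lower bound for the low-rank component. We have also not proved dimension-free upper bounds for rank proportional to $n$, or for the zero start with a large penalty.
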